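# A SHORT PROOF OF CONSISTENCY FOR FOURIER–MELLIN REGISTRATION OF NOISY IMAGES

Claude

*Autonomous unpublished manuscript*

## Abstract

Bigot, Gamboa and Vimond proposed a two-step estimator of the scalings, rotations and translations relating several images observed in white noise. We deduce the consistency of both steps from one elementary inequality, under weaker conditions on the template and on the frequency cut-offs. The template is assumed to be not rotation invariant, with a power spectrum whose Fourier–Mellin transform is square integrable. The scalings are then recovered, and the angles are recovered modulo $\pi$. The angles themselves and the translations are recovered when the true relative angles lie in $]0,\pi[$, a restriction which the original statements also need. No rate of convergence for the first step is used. Under further regularity assumptions, and for scalings interior to their range, we also give a short proof that the first step is asymptotically normal.

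**Key words and phrases:** Image registration, Fourier–Mellin transform, Minimum distance estimation, White noise model, Consistency.

**AMS subject classifications:** Primary 62F12; secondary 62H35.

## 1 Introduction

The modulus of the Fourier transform of an image is unaffected by translations. Two images can therefore be registered by first matching their moduli, which yields a scaling and a rotation, and then matching their phases, which yields a translation (see e.g. Reddy & Chatterji [8]). Bigot, Gamboa & Vimond [2] turned this idea into a template-free estimator for $J$ noisy images, building on the work of Gamboa *et al.* [4] on shifted curves. Their main result is the consistency of the two steps [2, Theorems 4.1 and 4.3]. Related estimators have been studied for compact Lie groups by Bigot *et al.* [3], and for sparse image sequences by Hartmann [6].

To our knowledge, the proof in [2] is the only one available for this procedure. It expands each criterion into deterministic, linear and quadratic parts, bounds the errors frequency by frequency, and establishes uniform convergence to a limit criterion. For the translations it also needs a rate of convergence for the first step. That rate comes from an asymptotic normality theorem [2, Theorem 4.2], whose proof is the longest part of the argument.

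We propose a shorter route. Each criterion is an empirical variance in a Hilbert space, so the triangle inequality bounds the misalignment at its minimizer by the $L^2$ error in the data. In the first step, Plancherel's theorem controls this error for all frequencies at once. In the second step, continuity of the action of similarities on $L^2$ replaces the rate of convergence. No criterion is expanded or differentiated, and no limit criterion appears. The consistency proof thus consists of one lemma and two brief verifications. It also removes the Sobolev condition of [2] and every upper bound on the Fourier–Mellin cut-offs.

The principle behind the lemma is the minimum distance method of Wolfowitz [10]; see Millar [7] for a general theory in Hilbert spaces. Bigot & Charlier [1] study Procrustes criteria of the same form for smoothed data, using a quadratic lower bound on the noiseless criterion. We do not need such a bound. Identifiability through two coprime frequencies is taken from [2, 4]. Our contribution is the way these ideas are applied to the two steps, and no result of [2] is used.

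One point in the statements of [2] has to be made precise. The first criterion is $\pi$-periodic in each angle, and the proof in [2] identifies the angles only modulo $\pi$, although the theorem there asserts Euclidean convergence. We prove convergence modulo $\pi$ for all true angles. We prove Euclidean convergence of all parameters when the true relative angles lie in $]0,\pi[$. Outside this range the literal assertion is false in general.

Sections 2 and 3 set out the model and the transforms. Section 4 defines the estimators and states the theorems. Section 5 discusses the half-turn ambiguity and shows how to remove it for templates with no centre of symmetry. The theorems are proved in the appendix.

## 2 The registration model

### 2.1 Assumptions

For $a>0$, $b\in\mathbb R^2$ and an angle $\theta$, put
$$\phi_{a,b,\theta}(x)=\frac1aA_\theta(x-b),\qquad A_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.$$
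Let $f\in L^2(\mathbb R^2)$ be real valued, and suppose that the images $f_j=f\circ\phi_{a_j^*,b_j^*,\theta_j^*}$ vanish outside a square $\mathcal D$ centred at the origin. The observations are
$$dY_j(x)=f_j(x)\,dx+\epsilon\,dW_j(x),\qquad x\in\mathcal D,\quad j=1,\dots,J,$$
where the $W_j$ are independent standard Brownian sheets. The number $J$ is fixed, and all limits are taken as $\epsilon\to0$.

### 2.2 Parameter space

The true parameters belong to $[a_{min},a_{max}]\times[-b_{max},b_{max}]^2\times[0,2\pi[$, with $a_{min}>0$. As in [2], they are defined relative to the first image: $a_1^*=1$, $b_1^*=0$ and $\theta_1^*=0$. The same constraint is imposed in every minimization below, and an estimator is any measurable choice of minimizer.

## 3 The transforms and their shift properties

### 3.1 The Fourier transform

With $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}\,dx/2\pi$, a change of variables gives
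$$\hat f_j(\omega)=a_j^{*2}\,e^{-i\omega\cdot b_j^*}\,\hat f(a_j^*A_{\theta_j^*}\omega).\tag{3.1}$$
The transformed data are $\hat Y_j=\hat f_j+\epsilon\hat W_j$, where $\hat W_j(\omega)=\int_{\mathcal D}e^{-i\omega\cdot x}\,dW_j(x)/2\pi$ is taken in its continuous version. Since $\hat W_j(\omega)$ is Gaussian and $\mathbb E|\hat W_j(\omega)|^2$ is constant,
$$\sup_\omega\mathbb E|\hat W_j(\omega)|^4<\infty.\tag{3.2}$$

### 3.2 The analytical Fourier–Mellin transform

Fix $\sigma>0$. In polar coordinates $\omega=(r\cos\varphi,r\sin\varphi)$, let $d\mu=\frac{dr}r\frac{d\varphi}{2\pi}$ and $d\rho=r^{2\sigma}d\mu$. If $r^\sigma g\in L^1(\mu)$, the analytical Fourier–Mellin transform of $g$ (Ghorbel [5]) is
$$\mathcal M_g(k,v)=\int g\,r^{\sigma-iv}e^{ik\varphi}\,d\mu,\qquad(k,v)\in\mathbb Z\times\mathbb R.$$
We have chosen the sign of $k$ so that (3.4) below agrees with the formula used in [2]. The set $\mathbb Z\times\mathbb R$ carries the product of counting measure and Lebesgue measure.

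The function $\mathcal M_g$ is the Fourier transform of $r^\sigma g$ in the variables $(\log r,\varphi)$. It is therefore bounded and continuous, and Plancherel's theorem gives
$$\|\mathcal M_g\|_2=\sqrt{2\pi}\,\|g\|_{L^2(\rho)},\tag{3.3}$$
each side being finite if the other is. This identity extends $\mathcal M$ to $L^2(\rho)$.

Write $m=\mathcal M_{|\hat f|^2}$ and $\chi_{a,\theta}(k,v)=a^{\sigma-4-iv}e^{-ik\theta}$. By (3.1), we have $|\hat f_j|^2(r,\varphi)=a_j^{*4}|\hat f|^2(a_j^*r,\varphi-\theta_j^*)$, so that
$$\chi_{a,\theta}\,\mathcal M_{|\hat f_j|^2}=\chi_{a/a_j^*,\,\theta-\theta_j^*}\;m.\tag{3.4}$$

## 4 Consistency of the two-step procedure

### 4.1 Scalings and rotations

Let $\delta_\epsilon,k_\epsilon,v_\epsilon$ be cut-offs, and let $\mathbf 1_\epsilon$ be the indicator of $\{|\omega|\le\delta_\epsilon\}$. Set
$$d_j^\epsilon(a,\theta)=\chi_{a,\theta}\,\mathcal M_{\mathbf 1_\epsilon|\hat Y_j|^2}.$$
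The first-step estimator $(\hat a_j,\hat\theta_j)_{j\le J}$ of [2] minimizes
$$M_\epsilon=\frac1J\sum_{j=1}^J\int_{|v|\le v_\epsilon}\sum_{|k|\le k_\epsilon}\Big|d_j^\epsilon(a_j,\theta_j)-\frac1J\sum_{l=1}^Jd_l^\epsilon(a_l,\theta_l)\Big|^2dv$$
over $a_j\in[a_{min},a_{max}]$ and $\theta_j\in[0,\pi]$. The functions $|\hat Y_j|^2$ and $|\hat f_j|^2$ are even, so their transforms vanish for odd $k$. Hence $d_j^\epsilon(a,\theta)$ and both sides of (3.4) depend on $\theta$ only modulo $\pi$.

**Definition 4.1** ([2]). *The template $f$ is* not rotation invariant *if $r^\sigma|\hat f|^2\in L^1(\mu)$ and, for some coprime integers $k$ and $k'$, neither $m(2k,\cdot)$ nor $m(2k',\cdot)$ vanishes identically.*

**Theorem 4.1.** *Let $f$ be not rotation invariant, with $m\in L^2(\mathbb Z\times\mathbb R)$. Suppose that*
$$k_\epsilon,v_\epsilon,\delta_\epsilon\to\infty\qquad\text{and}\qquad\epsilon^2\delta_\epsilon^\sigma\to0.$$
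*Then, in probability, $\hat a_j\to a_j^*$ and $\hat\theta_j\to\theta_j^*$ modulo $\pi$, for every $j$. In particular, if $\theta_j^*\in\,]0,\pi[$ for all $j\ge2$, the convergence holds in the Euclidean norm.*

Theorem 4.1 of [2] makes these two assumptions on $f$. It also requires a Sobolev regularity $s$ with $\sigma<2s+2$, the bound $\delta_\epsilon^{2\sigma-4-4s}k_\epsilon v_\epsilon=\mathcal O(1)$, and the stronger condition $\epsilon^2\delta_\epsilon^\sigma k_\epsilon v_\epsilon\to0$.

The next result is not needed for consistency. We include it so that all three theorems of [2] are covered.

**Theorem 4.2.** *Let $f$ be not rotation invariant, and let $a_{min}<a_j^*<a_{max}$ for $j\ge2$. Assume that, for some $s>0$ with $\sigma<s+1$,*
$$\int_{\mathbb R}\sum_k(|k|+|v|)\,|m(k,v)|\,dv<\infty,\qquad\int_{\mathbb R^2}|\omega|^{2s}|\hat f(\omega)|^2d\omega<\infty.\tag{4.1}$$
*Suppose that $k_\epsilon,v_\epsilon,\delta_\epsilon\to\infty$, with*
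$$\delta_\epsilon^{\sigma-2-2s}=\mathcal O(\epsilon),\qquad\epsilon\,k_\epsilon v_\epsilon(k_\epsilon+v_\epsilon)\,\delta_\epsilon^\sigma\to0.\tag{4.2}$$
*Then $\epsilon^{-1}(\hat a_j-a_j^*,\hat\theta_j-\theta_j^*)_{j\le J}$ has a centred Gaussian limit in distribution, the angular differences being reduced modulo $\pi$ to $]-\pi/2,\pi/2]$.*

Conditions (4.1) and (4.2) are among the hypotheses of [2, Theorem 4.2]. The two assumptions in our first sentence are implicit there, since that proof uses consistency and the vanishing of the gradient. Because $m$ is bounded, (4.1) gives $m\in L^2$. The hypotheses of Theorem 4.2 therefore imply those of Theorem 4.1.

### 4.2 Translations

For a function $F$ on $\mathbb R^2$, define
$$T_{a,b,\theta}F(\omega)=a^{-2}\,e^{i\omega\cdot a^{-1}A_\theta b}\,F(a^{-1}A_{-\theta}\,\omega).$$
Given a cut-off $\omega_\epsilon$, the second-step estimator $(\hat b_j)_{j\le J}$ of [2] minimizes
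$$N_\epsilon=\frac1J\sum_{j=1}^J\int_{|\omega|\le\omega_\epsilon}\Big|T_{\hat a_j,b_j,\hat\theta_j}\hat Y_j-\frac1J\sum_{l=1}^JT_{\hat a_l,b_l,\hat\theta_l}\hat Y_l\Big|^2d\omega$$
over $b_j\in[-b_{max},b_{max}]^2$.

**Theorem 4.3.** *Let $f\ne0$. Let $\hat a_j\in[a_{min},a_{max}]$ and $\hat\theta_j$ be any estimators that converge in probability to $a_j^*$ and to $\theta_j^*$ modulo $2\pi$. If $\omega_\epsilon\to\infty$ and $\epsilon\omega_\epsilon\to0$, then $\hat b_j\to b_j^*$ in probability for every $j$.*

*In particular, with such an $\omega_\epsilon$, the whole two-step procedure is consistent under the assumptions of Theorem 4.1 when $\theta_j^*\in\,]0,\pi[$ for all $j\ge2$.*

Theorem 4.3 of [2] requires in addition all the hypotheses of the normality theorem, a Lipschitz condition on $\hat f$, and $\epsilon\omega_\epsilon^2\to0$.

## 5 The half-turn ambiguity

### 5.1 Necessity of a restriction on the angles

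An estimator with values in $[0,\pi]$ cannot converge to an angle in $]\pi,2\pi[$. The endpoints $0$ and $\pi$ must also be excluded, as the following example shows.

Take $J=2$ and $f(x)=\psi((x_1-c)^2+2x_2^2)$, where $c\neq0$ is small and $\psi$ is a smooth nonnegative bump near $0$. The Taylor expansion of $|\hat f|^2$ at the origin has nonzero angular harmonics of orders $0$ and $2$, so Definition 4.1 holds. The two values $(1,(0,0),0)$ and $(1,(2c,0),\pi)$ of $(a_2^*,b_2^*,\theta_2^*)$ both give $f_2=f$. No estimator is consistent at both.

The present procedure can fail at each of them. The reflection $x_2\mapsto-x_2$ preserves the law of the data and replaces $\theta_2$ by $\pi-\theta_2$ in $M_\epsilon$. Hence, with probability at least $1/2$, some minimizer has $\hat\theta_2\ge\pi/2$. By Theorems 4.1 and 4.3, such a minimizer leads to $\hat\theta_2$ near $\pi$ and $\hat b_2$ near $(2c,0)$. By symmetry, the same holds with $\hat\theta_2$ near $0$ and $\hat b_2$ near $(0,0)$.

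### 5.2 Arbitrary angles

The usual practical remedy [8] is to try both $\hat\theta_j$ and $\hat\theta_j+\pi$ in the second step. Suppose that $N_\epsilon$ is minimized over these choices too, for $j\ge2$. Assume the hypotheses of Theorem 4.1, that $\omega_\epsilon\to\infty$ with $\epsilon\omega_\epsilon\to0$, and that $f$ has no centre of symmetry. Then the translations, and the angles modulo $2\pi$, are estimated consistently for all true angles. This is checked after the proof of Theorem 4.3.

## Appendix

We write $\|\cdot\|_B$ for the $L^2$ norm on a subset $B$ of a given measure space.

**Lemma A.1.** *Let $K$ be a compact metric space, let $t_1^*,\dots,t_J^*\in K$, and let $B\subset B_\epsilon$ be measurable sets, with $B$ fixed. For $t\in K$, let $x_j^\epsilon(t)$ be random functions, and let $u_j(t)$ and $u$ be deterministic square integrable functions, with $u_j(t_j^*)=u$. Assume that:*

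*(a) for each $j$, the map $t\mapsto\|u_j(t)-u\|_B$ is continuous and vanishes only at $t_j^*$;*

*(b) $\eta_\epsilon=\max_j\sup_{t\in K}\|x_j^\epsilon(t)-u_j(t)\|_{B_\epsilon}$ tends to $0$ in probability.*

*If $\hat t\in K^J$ minimizes*
$$V(t_1,\dots,t_J)=\frac1J\sum_j\Big\|x_j^\epsilon(t_j)-\frac1J\sum_lx_l^\epsilon(t_l)\Big\|_{B_\epsilon}^2$$
*subject to $t_1=t_1^*$, then $\hat t_j\to t_j^*$ in probability for every $j$.*

**Proof.** The mean minimizes the sum of squared distances, so
$$V(\hat t)\le V(t^*)\le\frac1J\sum_j\|x_j^\epsilon(t_j^*)-u\|_{B_\epsilon}^2\le\eta_\epsilon^2.$$
Each $x_j^\epsilon(\hat t_j)$ therefore lies within $\sqrt J\eta_\epsilon$ of the mean of these $J$ functions. Since $u=u_1(\hat t_1)$,
$$\|u_j(\hat t_j)-u\|_B\le\|x_j^\epsilon(\hat t_j)-x_1^\epsilon(\hat t_1)\|_{B_\epsilon}+2\eta_\epsilon\le2(\sqrt J+1)\,\eta_\epsilon.$$
By (a) and compactness, $\|u_j(t)-u\|_B$ is bounded away from $0$ outside any neighbourhood of $t_j^*$. Condition (b) now gives the result. $\square$

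### Proof of Theorem 4.1

We apply Lemma A.1 with $K=[a_{min},a_{max}]\times\mathbb R/\pi\mathbb Z$, $B_\epsilon=\{|k|\le k_\epsilon,|v|\le v_\epsilon\}$ and
$$x_j^\epsilon=d_j^\epsilon,\qquad u_j(a,\theta)=\chi_{a,\theta}\mathcal M_{|\hat f_j|^2},\qquad u=m.$$
Then $V=M_\epsilon$, and $u_j(a_j^*,\theta_j^*)=u$ by (3.4).

**Identification.** As $m$ is continuous, Definition 4.1 provides two bounded segments $\{2k\}\times I$ and $\{2k'\}\times I'$ of positive length on which $m$ has no zero. Let $B$ be their union, so that $B\subset B_\epsilon$ for small $\epsilon$. The continuity in (a) is clear. If $u_j(a,\theta)=m$ on $B$, then (3.4) gives
$$\chi_{a/a_j^*,\,\theta-\theta_j^*}=1\quad\text{on }B.$$
Letting $v$ vary in $I$ forces $a=a_j^*$. It follows that $e^{2ik(\theta-\theta_j^*)}=e^{2ik'(\theta-\theta_j^*)}=1$. Since $k$ and $k'$ are coprime, $\theta=\theta_j^*$ modulo $\pi$. This proves (a).

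**Approximation.** By (3.3) and (3.4), the assumption $m\in L^2$ says that $\hat f_j\in L^4(\rho)$. Put
$$e_j=\mathbf 1_\epsilon\hat Y_j-\hat f_j=\epsilon\mathbf 1_\epsilon\hat W_j-(1-\mathbf 1_\epsilon)\hat f_j.$$
The disc of radius $\delta_\epsilon$ has $\rho$-measure $\delta_\epsilon^{2\sigma}/(2\sigma)$. Thus (3.2) and dominated convergence give
$$\|e_j\|_{L^4(\rho)}=\mathcal O_{\mathbb P}(\epsilon\delta_\epsilon^{\sigma/2})+o(1)=o_{\mathbb P}(1).$$
The modulus $|\chi_{a,\theta}|=a^{\sigma-4}$ is bounded on $K$. By (3.3) and the Cauchy–Schwarz inequality,
$$\eta_\epsilon\le C\max_j\big\||\hat f_j+e_j|^2-|\hat f_j|^2\big\|_{L^2(\rho)}\le C\max_j\|e_j\|_{L^4(\rho)}\big(2\|\hat f_j\|_{L^4(\rho)}+\|e_j\|_{L^4(\rho)}\big).$$
This proves (b), and the lemma concludes the proof. $\square$

### Proof of Theorem 4.3

We apply Lemma A.1 with $K=[-b_{max},b_{max}]^2$, $B_\epsilon=\{|\omega|\le\omega_\epsilon\}$ and
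$$x_j^\epsilon(b)=T_{\hat a_j,b,\hat\theta_j}\hat Y_j,\qquad u_j(b)=T_{a_j^*,b,\theta_j^*}\hat f_j,\qquad u=\hat f.$$
Then $V=N_\epsilon$.

**Identification.** By (3.1), $u_j(b)=e^{i\omega\cdot\beta}\hat f$, where $\beta=A_{\theta_j^*}(b-b_j^*)/a_j^*$. Let $B$ be a disc on which the continuous function $\hat f$ has no zero. The identity $e^{i\omega\cdot\beta}=1$ holds on $B$ only if $\beta=0$, that is, only if $b=b_j^*$. This proves (a).

**Approximation.** The operator $aT_{a,b,\theta}$ is unitary on $L^2(\mathbb R^2)$. The map $(a,b,\theta)\mapsto T_{a,b,\theta}F\in L^2$ is continuous when $F$ is continuous with compact support, hence for every $F\in L^2$ by density. It is therefore uniformly continuous on the compact parameter set, and
$$\sup_{b\in K}\|T_{\hat a_j,b,\hat\theta_j}\hat f_j-u_j(b)\|_2=o_{\mathbb P}(1).$$
For the noise, a change of variables and (3.2) give
$$\sup_{b\in K}\|\epsilon\,T_{\hat a_j,b,\hat\theta_j}\hat W_j\|_{B_\epsilon}\le\frac{\epsilon}{a_{min}}\|\hat W_j\|_{\{|\omega|\le\omega_\epsilon/a_{min}\}}=\mathcal O_{\mathbb P}(\epsilon\omega_\epsilon).$$
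The inequality holds for every realization, so the dependence of $(\hat a_j,\hat\theta_j)$ on the noise is harmless. Adding the two bounds proves (b), and the lemma concludes the proof. $\square$

**The variant of Section 5.2.** Write the two candidate angles as $\tilde\theta_j+\tau$ with $\tau\in\{0,\pi\}$, where $\tilde\theta_j$ is the candidate closer to $\theta_j^*$ modulo $2\pi$. Theorem 4.1 gives $\tilde\theta_j\to\theta_j^*$. Repeat the proof above with $t=(\tau,b)$, using the angle $\tilde\theta_j+\tau$ in $x_j^\epsilon$ and $\theta_j^*+\tau$ in $u_j$. Condition (b) is unchanged. For (a), note that $u_j(\pi,b)=e^{-i\omega\cdot\beta}\hat f(-\omega)$. If this equals $\hat f$ on $B$, it does so everywhere by analyticity. Then $f(x)=f(\beta-x)$, which has been excluded. $\square$

### Proof of Theorem 4.2

We linearize the first-order condition, as is standard for Z-estimators [9, Chapter 5]. Put
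$$\lambda=(\sigma-4-iv,\,-ik)^T,\qquad h_j=\big(\log(\hat a_j/a_j^*),\ \hat\theta_j-\theta_j^*\big)^T,\qquad z_j=e^{\lambda\cdot h_j},$$
with the angular differences reduced modulo $\pi$. The $z_j$ are uniformly bounded, $h_1=0$, and $h=(h_j)\to0$ in probability by Theorem 4.1. As before, $B_\epsilon=\{|k|\le k_\epsilon,|v|\le v_\epsilon\}$.

**Integrability.** Since $\hat f$ is bounded and $0<\sigma<s+1$, condition (4.1) gives $|\omega|^{\sigma-1}\hat f\in L^2(\mathbb R^2)$, that is, $\hat f\in L^2(\rho)$. Also $\nabla\hat f\in L^2(\mathbb R^2)$, because $f$ has compact support. The function $g=r^\sigma|\hat f|^2$ satisfies
$$|r\partial_rg|+|\partial_\varphi g|\le\sigma g+4r^{\sigma+1}|\hat f||\nabla\hat f|,$$
and the right side is in $L^1(\mu)$ by the Cauchy–Schwarz inequality. Integration by parts shows that $\lambda m$ is bounded. With (4.1), this gives $\lambda m\in L^1\cap L^2$.

**The error at the true parameter.** Let $E_j=d_j^\epsilon(a_j^*,\theta_j^*)-m$. It is $\chi_{a_j^*,\theta_j^*}$ times the transform of
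$$2\epsilon\,\mathbf 1_\epsilon\Re(\hat f_j\overline{\hat W_j})+\epsilon^2\mathbf 1_\epsilon|\hat W_j|^2-(1-\mathbf 1_\epsilon)|\hat f_j|^2.$$
By (3.2), the centred Gaussian process $2\Re(\hat f_j\overline{\hat W_j})$ belongs to $L^2(\rho)$ almost surely. Let $\xi_j$ be its transform multiplied by $\chi_{a_j^*,\theta_j^*}$. The second term has $L^2(\rho)$ norm $\mathcal O_{\mathbb P}(\epsilon^2\delta_\epsilon^\sigma)=o_{\mathbb P}(\epsilon)$. The transform of the third term is uniformly bounded by
$$\delta_\epsilon^{\sigma-2-2s}\int_{|\omega|>\delta_\epsilon}|\omega|^{2s}|\hat f_j|^2d\omega=o(\epsilon).$$
Consequently
$$E_j=\epsilon(\xi_j+p_j+q_j),\qquad\|p_j\|_2=o_{\mathbb P}(1),\qquad\|q_j\|_\infty=o(1).\tag{A.1}$$
In particular, $\|E_j\|_{B_\epsilon}^2=\mathcal O_{\mathbb P}(\epsilon^2k_\epsilon v_\epsilon)$.

**Linearization.** Let $\hat d_j=d_j^\epsilon(\hat a_j,\hat\theta_j)=z_j(m+E_j)$, and set
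$$S_{jl}=\Re\int_{B_\epsilon}\lambda\,\hat d_j\,\overline{(\hat d_l-m)}.$$
With probability tending to one, $\hat a_j$ is an interior point for all $j\geq2$, while the angles range over a circle. The gradient of $M_\epsilon$ in $(\log a_j,\theta_j)$ then vanishes, which reads
$$S_{jj}=\frac1J\sum_lS_{jl},\qquad j\ge2.\tag{A.2}$$
The integrand of $S_{jl}$ is
$$\lambda z_j\Big[\,|m|^2\,\overline{(z_l-1)}+m\,\overline{z_lE_l}+E_j\,\overline{(z_l-1)m}+E_j\,\overline{z_lE_l}\,\Big].$$
Define $\Gamma=\Re\int\lambda\bar\lambda^T|m|^2$ and $G_l=\Re\int\lambda m\bar\xi_l$. The $G_l$ are jointly centred Gaussian and do not depend on $\epsilon$. The four terms are treated as follows.

- Since $z_l-1=(\lambda\cdot h_l)\int_0^1e^{t\lambda\cdot h_l}dt$ and $\lambda m\in L^2$, dominated convergence shows that the first term contributes $\Gamma h_l+o_{\mathbb P}(|h|)$.
- By dominated convergence, $\mathbf 1_{B_\epsilon}z_j\bar z_l\lambda m\to\lambda m$ and $\mathbf 1_{B_\epsilon}z_j\overline{(z_l-1)}\lambda\bar m\to0$ in probability, in both $L^1$ and $L^2$. By (A.1), the second and third terms together contribute $\epsilon G_l+o_{\mathbb P}(\epsilon)$.
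- The fourth term contributes $\mathcal O_{\mathbb P}\big(\epsilon^2k_\epsilon v_\epsilon(k_\epsilon+v_\epsilon)\big)$, which is $o_{\mathbb P}(\epsilon)$ by (4.2).

With $R_l=\Gamma h_l+\epsilon G_l$, equation (A.2) becomes
$$R_j-\frac1J\sum_lR_l=o_{\mathbb P}(|h|+\epsilon),\qquad j\ge2.$$
The left sides sum to zero over $j=1,\dots,J$, so the relation also holds for $j=1$. Subtracting, we obtain
$$\Gamma h_j=\epsilon(G_1-G_j)+o_{\mathbb P}(|h|+\epsilon).$$
For $x\in\mathbb R^2\setminus\{0\}$ we have $x^T\Gamma x\ge\int(vx_1+kx_2)^2|m|^2>0$, because $m$ has no zero on some segment $\{k\}\times I$ with $k\ne0$. Thus $\Gamma$ is invertible. It follows that $|h|=\mathcal O_{\mathbb P}(\epsilon)$, and then that $\epsilon^{-1}h_j\to\Gamma^{-1}(G_1-G_j)$ in probability. Since $\hat a_j-a_j^*=a_j^*h_{j,1}+\mathcal O_{\mathbb P}(\epsilon^2)$, the theorem follows. $\square$

## References

[1] BIGOT, J. & CHARLIER, B. (2011). On the consistency of Fréchet means in deformable models for curve and image analysis. *Electron. J. Stat.*, **5**, 1054–1089.

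[2] BIGOT, J., GAMBOA, F. & VIMOND, M. (2009). Estimation of translation, rotation, and scaling between noisy images using the Fourier–Mellin transform. *SIAM J. Imaging Sci.*, **2**, 614–645.

[3] BIGOT, J., LOUBES, J.-M. & VIMOND, M. (2012). Semiparametric estimation of shifts on compact Lie groups for image registration. *Probab. Theory Related Fields*, **152**, 425–473.

[4] GAMBOA, F., LOUBES, J.-M. & MAZA, E. (2007). Semi-parametric estimation of shifts. *Electron. J. Stat.*, **1**, 616–640.

[5] GHORBEL, F. (1994). A complete invariant description for gray-level images by the harmonic analysis approach. *Pattern Recognition Letters*, **15**, 1043–1051.

[6] HARTMANN, A. (2016). *Estimating rigid motion in sparse sequential dynamic imaging: with application to nanoscale fluorescence microscopy.* Doctoral thesis, Universität Göttingen.

[7] MILLAR, P. W. (1984). A general approach to the optimality of minimum distance estimators. *Trans. Amer. Math. Soc.*, **286**, 377–418.

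[8] REDDY, B. S. & CHATTERJI, B. N. (1996). An FFT-based technique for translation, rotation, and scale-invariant image registration. *IEEE Trans. Image Process.*, **5**, 1266–1271.

[9] VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[10] WOLFOWITZ, J. (1957). The minimum distance method. *Ann. Math. Statist.*, **28**, 75–88.
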